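# A multi-bucket threshold policy with a polynomial transient, given bounds on network size and costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosset, Pesenti and Blanchini showed that memoryless tokens, which can only move or stop and be counted, end up following the shortest paths of an unknown network. With $n$ nodes and costs up to $\bar\gamma$, their policy may first lose order $n^2\bar\gamma$ tokens, which is exponential in the input size. We keep the same tokens and split each buffer into $B$ buckets. We assume a static network with integer costs and positive circuits, known bounds $N\ge n$ and $\bar\gamma$, and a prescribed initial state. A threshold policy then loses $O(BnN\bar\gamma^{1/B})$ tokens, hence $O(nN\log\bar\gamma)$ for a suitable $B$, and all other tokens leave along shortest paths. With one source, two buckets already give a polynomial loss. For fixed $N\ge4$ and $B$, these bounds have the optimal order in $\bar\gamma$ among deterministic policies. A size bound is necessary with several sources, but not with one source and non-negative costs. The first result extends to paths constrained by non-negative secondary costs.

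## I. Introduction

We study a directed network in which memoryless agents (*tokens*) enter at *source* nodes and look for a cheapest path to a *sink*. A token sees the costs of the arcs leaving its node, and the tokens stopped at the ends of those arcs. It cannot write anything while it moves. It can inform later tokens only by stopping, and it is then *lost*.

In the threshold policy of Rosset, Pesenti and Blanchini [1], a token may cross an arc $(i,j)$ of cost $\gamma_{ij}$ if
$$x_i+1-x_j>\gamma_{ij},$$
where $x_i$ counts the tokens stopped in $i$. Their main result [1, Theorems 2 and 4] says that, after a transient, all tokens reach a closest sink along a shortest path. For one source, the transient takes at most $\bar\gamma n(n-1)/2$ tokens, less those initially present. They point out that this is exponential in the number of bits of the costs.

We let a stopping token choose one of $B$ *buckets*. The buckets are read like the columns of an abacus, and the threshold test is applied to one column at a time. Given bounds $N$ on the number of nodes and $\bar\gamma$ on the absolute costs, we prove the following.

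- With any sources and any injection order, at most $(B+1)nN\lceil\bar\gamma^{1/B}\rceil$ tokens are lost. All others follow shortest paths (Theorem 1). For $B=\lceil\log_2\bar\gamma\rceil$ the loss is $O(nN\log\bar\gamma)$.
- With one source, **two** buckets give a loss of $O(nN^5\log(N\bar\gamma))$ (Theorem 2). With **one** bucket, every deterministic policy loses $\Omega(N^2\bar\gamma)$ tokens in the worst case (Theorem 4).
- For fixed $N\ge4$ and $B$, the best worst-case loss of a deterministic policy has the following order (Theorems 1, 2 and 4).

| | $B=1$ | $B\ge2$ |
|---|---|---|
| one source | $\Theta(\bar\gamma)$ | $\Theta(\log\bar\gamma)$ |
| any number of sources | $\Theta(\bar\gamma)$ | $\Theta(\bar\gamma^{1/B})$ |

The policy of [1] needs no bound $N$. We show that a deterministic policy that handles several sources without such a bound loses $\bar\gamma-3$ tokens on a three-node network (Theorem 5). With one source and non-negative costs, a polynomial loss is possible with no global parameter (Theorem 3).

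Our results concern static networks with positive circuits and a prescribed initial state. We do not improve the results of [1] on adaptation to changes. Moreover, in [1] even a lost token follows a shortest path to the node where it stops. We retain this property only in Theorem 3.

### A. Related works

The closest work is [1], from which we take the token model and the expanded network. Buckets occur there too, but only to separate tokens by secondary cost. The enhanced policy of [1, Remark 6] lets a moving token create virtual tokens. It lies outside the present model, and one token can then make exponentially many moves (Section V).

The rule of [1] is a unit-step relative of the auction algorithm [2] and of LRTA* [3]. Faster variants of these are known [4], [5], but they overwrite stored numbers at will, whereas here every increment costs a token. Reinforced random walks [6], [7] update whole paths and are studied in the limit. We know of no earlier polynomial bound, or lower bound over all policies, in the model of [1].

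Several ingredients are classical. Policy 1 uses cost scaling [8], with upward rounding as in [9]. Policy 2 uses policy iteration [10] and a synchronizer [11]. Policy 3 implements with tokens the graph reduction idea of [4], and its proof follows Dijkstra's argument. Theorem 4 is a fooling-set argument [12], and Theorem 5 is a covering argument in the style of [13].

Section II gives the model. Sections III and IV treat the unconstrained and constrained problems, Section V gives an example, and Section VI concludes. All proofs are collected in the Appendix.

## II. Definitions and problem statement

The network $\mathcal G=(\mathcal N,\mathcal A)$ has $n$ nodes, $m$ arcs, no self-loops, and disjoint sets of sources and sinks. The costs are integers with $|\gamma_{ij}|\le\bar\gamma$, for an integer $\bar\gamma\ge2$. The length $L(p)$ of a path $p$ is the sum of its costs. Tokens leave at the first sink they meet, so we delete the arcs out of sinks.

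A path is *outgoing* if it ends at a sink. A node is *live* if it is a sink or has an outgoing path. We write $d_i$ for the least length of an outgoing path from $i$, with $d_i=0$ at sinks and $d_i=\infty$ if $i$ is not live.

**Assumption 1.** Every source is live and every circuit has positive length.

**Assumption 2.** Tokens are injected one at a time, at sources chosen in any order. Each token stops or leaves before the next one enters.

The *state* of node $i$ is $x_i=(x_i^1,\dots,x_i^B)$, where $x_i^b$ counts the tokens in bucket $b$. Sinks are always empty. The *view* of $i$ consists of $x_i$ and the list of pairs $(\gamma_{ij},x_j)$ over its successors $j$, in a fixed order. Nodes have no identifiers.

**Definition 1 (Policy).** A *$B$-bucket policy* consists of an initial state, common to all non-sink nodes, and a deterministic map from views to actions. An action is either to move along an outgoing arc or to stop in a bucket.

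As in [1], each token leaves the network state unchanged or adds one to a single component. A non-empty initial state lets a token recognize an adjacent sink. Ties between arcs are broken by the fixed order.

**Definition 2 (Loss and correctness).** The *loss* of a policy on a network is the supremum, over injection sequences, of the number of tokens that stop. Suppose that no token ever moves forever.

- The policy is *exact* if every token that leaves has followed a shortest outgoing path from its source.
- The policy *solves* the network if, whenever each source is used infinitely often, all but finitely many tokens leave along such a path.

An exact policy with finite loss solves the network. Our policies are exact, while our lower bounds assume only the weaker property. With one source, all tokens after the first one that leaves repeat its route, so the loss is the length of the transient.

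Let $\mathcal F(N,\bar\gamma)$ be the class of networks above with $n\le N$. Let $\mathcal F_1(N,\bar\gamma)$ be the subclass with one source.

**Problem 1.** Find a $B$-bucket policy that solves every network of the class with the least worst-case loss.

## III. The unconstrained problem

Put $\beta=\lceil\bar\gamma^{1/B}\rceil$. For $\ell=1,\dots,B$ define the rounded costs
$$w_{ij}^\ell=\lceil\gamma_{ij}/\beta^{B-\ell}\rceil .$$
Rounding up keeps circuits positive. Let $d_i^\ell$ be the distance from $i$ to the sinks under $w^\ell$, so that $d_i^B=d_i$.

**Lemma 1.** Every live node satisfies $|d_i^1|\le(N-1)\beta$ and, for $2\le\ell\le B$,
$$\beta d_i^{\ell-1}-(N-1)\beta\le d_i^\ell\le\beta d_i^{\ell-1}.$$

Each non-sink node starts with one token in bucket 1 and fills its buckets in order. Its *level* $\ell_i$ is the index of its last non-empty bucket. Its *heights* are
$$y_i^0=0,\qquad y_i^\ell=\beta y_i^{\ell-1}+x_i^\ell-N\beta\quad(1\le\ell\le\ell_i).\tag{1}$$
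A sink has level $B+1$ and zero heights. A node is *closed* if $x_i^1\ge2N\beta$.

**Policy 1 (Multi-bucket threshold policy).** A token in a node $i$ of level $\ell$ ignores arcs into closed nodes and applies the first rule that fits.

a) If a successor has level below $\ell$, move there.

b) If no arc $(i,j)$ satisfies
$$y_i^\ell+1-y_j^\ell>w_{ij}^\ell,\tag{2}$$
stop in bucket $\ell$.

c) Take an arc $(i,j)$ satisfying (2). If $\ell<B$ and $\ell_j>\ell$, stop in bucket $\ell+1$. Otherwise move to $j$.

By opening a new bucket, a node tells its predecessors that its previous height is final. No global change of phase is needed.

**Lemma 2 (Invariance).** Under Policy 1, at all times, $y_i^\ell=d_i^\ell$ for $1\le\ell<\ell_i$. If $i$ is not a sink, also $y_i^{\ell_i}\le d_i^{\ell_i}$. No live node is closed.

### A. Main result: optimal paths with a polynomial loss

**Theorem 1.** On every network of $\mathcal F(N,\bar\gamma)$, Policy 1 is exact, no token visits a node twice, and the loss is at most
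$$(B+1)\,nN\,\lceil\bar\gamma^{1/B}\rceil .$$
For $B=\lceil\log_2\bar\gamma\rceil$ this is $2nN(\lceil\log_2\bar\gamma\rceil+1)$.

**Remark 1.** Negative costs and nodes that reach no sink need no preprocessing. The proof holds for any choice of arc in rules a) and c), including a random one. Our upper bounds also cover the tokens of the initial state.

### B. One source: two buckets suffice

Two polynomially bounded counters cannot store a distance. They can, however, store a pointer and a few bits, which is enough for a synchronous algorithm.

A *synchronous algorithm* with $Q$ symbols and $T$ rounds gives each non-sink node symbols $q_i^0,\dots,q_i^T\in\{0,\dots,Q-1\}$, with $q_i^0=0$. The symbol $q_i^{t+1}$ is a function of $t$, $q_i^t$ and the list of pairs $(\gamma_{ij},q_j^t)$ over the successors of $i$. Sinks show a special constant symbol.

**Lemma 3.** There is a synchronous algorithm for $\mathcal F(N,\bar\gamma)$, with $Q=12N$ and $T=O(N^3\log(N\bar\gamma))$, in which $q_i^T$ names an outgoing arc of each live non-sink node. From any such node, the named arcs form a shortest outgoing path.

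We run this algorithm on two buckets, numbered 0 and 1 in this subsection. Put
$$K=N+1,\qquad \phi(t,q)=K\big((Q+1)t+q\big).$$
For $1\le r\le N$, a node is *idle at $(t,r)$, showing $(q,q')$*, if

- bucket $t\bmod2$ holds $\phi(t+1,q)+r$ tokens, and
- the other bucket holds $\phi(t,q')+K+1$ tokens.

The first number is the larger, so the state determines $t,r,q,q'$. The node's *clock* is $\theta=Nt+r$. Non-sink nodes start idle at $(0,1)$, showing $(0,0)$, and are *finished* at $(T,1)$. A non-sink node is *busy* if one of its counts is a multiple of $K$. An idle node is not busy.

A *tick* advances the clock by one. For $r<N$ it consists of one token in bucket $t\bmod2$. For $r=N$ it is a *write*, with three steps:

1. add one token to bucket $t\bmod2$, which makes the node busy;
2. fill the other bucket up to $\phi(t+2,q_i^{t+1})+1$;
3. add one more token to bucket $t\bmod2$.

The node is then idle at $(t+1,1)$, showing $(q_i^{t+1},q)$.

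**Policy 2 (Two buckets).** A token in $i$ applies the first rule that fits.

a) If $i$ is busy, stop so as to continue its write.

b) If a successor is busy, move there.

c) If a non-sink successor has a smaller clock, move there.

d) If $i$ is not finished, stop so as to begin a tick.

e) Move along the arc named by $q_i^T$.

Rule a) needs justification. During a write both counts can be multiples of $K$, and the node's own state need not tell which bucket is being filled. We show that the clock of a successor does.

**Theorem 2.** Policy 2 is a well-defined two-bucket policy. On every network of $\mathcal F_1(N,\bar\gamma)$ it is exact, no token visits a node twice, and the loss is $O(nN^5\log(N\bar\gamma))$.

### C. One source: no global parameter

Now let all nodes start empty, and let them use new buckets as needed. A node has one *visit* bucket, one *mark* bucket per outgoing arc, a *selector* bucket, and two rows of buckets. The parity of the selector names the active row. The parities in that row encode a value $h_i\in\mathbb N\cup\{\infty\}$ in binary, with one position reserved for $\infty$. Thus $h_i=0$ initially.

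An arc is *available* if it is marked or its head is empty. Let $\mu_i$ be the minimum of $\gamma_{ij}+h_j$ over available arcs $(i,j)$, or $\infty$ if there are none.

**Policy 3.** A token in $i$ applies the first rule that fits.

a) If $i$ is empty, stop in the visit bucket.

b) If $h_i\ne\mu_i$, stop in the first bucket of the inactive row whose parity disagrees with the code of $\mu_i$. If there is none, stop in the selector.

c) Take the first available arc attaining $\mu_i$. If it is marked, move along it. Otherwise stop in its mark bucket.

**Theorem 3.** On every single-source network with non-negative costs, Policy 3 is exact and loses $O(nm\log(n\bar\gamma))$ tokens. It uses $O(n+\log\bar\gamma)$ buckets per node. Every lost token follows a shortest path to the node where it stops.

### D. Lower bounds

The next two theorems hold even if the policy is only required to solve the networks with non-negative costs in the stated class.

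**Theorem 4 (Number of buckets).** Let $N\ge4$, $k=\lfloor(N-1)/3\rfloor$ and $M=\lfloor k\bar\gamma/2\rfloor+1$. A $B$-bucket policy that solves all of $\mathcal F_1(N,\bar\gamma)$ has, on some network of that class, a loss of at least

1. $k(M-1)/2$, if $B=1$;
2. $\frac k2\big(\log_B(M/2)-1\big)$, if $B\ge2$;
3. $\frac{kB}{10}(M/2)^{1/B}$, if it solves all of $\mathcal F(N,\bar\gamma)$ and $B\le\frac12\ln(M/2)$.

By part 1, no one-bucket rule improves the order $N^2\bar\gamma$ of [1]. Together with Theorems 1 and 2, the three parts give the table in the Introduction.

**Theorem 5 (Size bound).** Let $3\le n\le N$. A policy with any number of buckets that solves all of $\mathcal F(N,\bar\gamma)$ loses at least
$$\lfloor(n-1)/2\rfloor\,\big(\min\{N,\bar\gamma\}-3\big)$$
tokens on some network of the class with at most $n$ nodes.

Thus a policy that works for all sizes and source sets loses at least $\bar\gamma-3$ tokens on three nodes. For $\bar\gamma\ge N\ge4$, the bound $O(nN\log\bar\gamma)$ of Theorem 1 is within a factor $O(\log\bar\gamma)$ of the best possible with any number of buckets.

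## IV. The constrained problem

Let each arc also have an integer secondary cost $\sigma_{ij}\ge0$. A route is *feasible* if these costs sum to at most $C_{max}$. As in [1], a token sees the secondary costs of the outgoing arcs and remembers the amount $c$ it has paid.

The expanded network $\mathcal G_E$ has nodes $i^c$ for $0\le c\le C_{max}$. It has an arc $(i^c,j^{c+\sigma_{ij}})$ of cost $\gamma_{ij}$ whenever $(i,j)\in\mathcal A$ and $c+\sigma_{ij}\le C_{max}$. Tokens enter at the copies of the sources with $c=0$, and every copy of a sink is a sink. Node $i$ keeps $B$ buckets for each $c$. We apply Policy 1 to $\mathcal G_E$, with $N$ still bounding the number of nodes of $\mathcal G$.

**Theorem 6.** Let $\mathcal G\in\mathcal F(N,\bar\gamma)$, with $\sigma\ge0$ and a feasible outgoing path from every source. Then no token exceeds $C_{max}$, and every token that leaves has followed a shortest feasible outgoing path. The loss is at most
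$$(B+1)\,nN\,(C_{max}+1)\,\lceil\bar\gamma^{1/B}\rceil .$$

For $B=\lceil\log_2\bar\gamma\rceil$ this is $O(nN(C_{max}+1)\log\bar\gamma)$. The bound of [1], applied to $\mathcal G_E$, has order $n^2(C_{max}+1)^2\bar\gamma$. In particular, a limit on the number of arcs is now handled with a polynomial loss.

## V. Illustrative example

Let $\mathcal G_3$ have a source $s$, a node $u$ and a sink $z$. The arcs $(s,u)$ and $(u,s)$ cost 1, and the arc $(s,z)$ costs $\bar\gamma$.

From the empty state, the policy of [1] must reach $x_s=\bar\gamma$ and $x_u\ge\bar\gamma-1$. It therefore loses at least $2\bar\gamma-1$ tokens. Under its enhanced version, the first token goes around the circuit order $\bar\gamma$ times.

Take $\bar\gamma=2^B$ and $N=3$ in Policy 1. Then $d_s^\ell=2^\ell$ and $d_u^\ell=2^\ell+1$. By (1) and Lemma 2, $x_s\le(8,6,\dots,6)$ and $x_u\le(9,5,\dots,5)$, so at most $11B+4$ injected tokens are lost. For 30-bit costs this is 334 tokens, against more than $2\cdot10^9$.

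## VI. Conclusion

For deterministic policies, two features of [1] each force an exponential transient: a single counter per node, and serving several sources without a size bound. With several buckets and known bounds, the same memoryless tokens find exact shortest paths in static networks at a polynomial loss. Open questions include the exact dependence on $N$ for $B\ge2$, lower bounds for randomized policies, and polynomial recovery after a change in the network.

## Appendix

**Proof of Lemma 1.** For each $\ell$, a shortest outgoing path under $w^\ell$ has at most $N-1$ arcs. Since $|w^1_{ij}|\le\beta$, the first claim follows.

Put $a=\gamma_{ij}/\beta^{B-\ell}$. Then $\beta w_{ij}^{\ell-1}$ is an integer in $[a,a+\beta)$, so
$$\beta w_{ij}^{\ell-1}-\beta\le w_{ij}^\ell\le\beta w_{ij}^{\ell-1}.$$
Sum the left inequality along a shortest outgoing path for $w^\ell$, and the right one along a shortest outgoing path for $w^{\ell-1}$. ∎

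**Proof of Lemma 2.** The claims on heights imply the last claim, since a live non-sink node then has $x_i^1\le d_i^1+N\beta<2N\beta$. They hold initially, because $y_i^1=1-N\beta\le d_i^1$ at non-sinks. Assume that they hold, and let a token stop in a node $i$ of level $\ell$.

Suppose it stops by rule b). If $i$ is not live, then $d_i^\ell=\infty$ and there is nothing to check. Otherwise let $(i,j)$ begin a shortest outgoing path for $w^\ell$. Node $j$ is live, hence not closed, and $\ell_j\ge\ell$ because rule a) did not apply. As (2) fails,
$$y_i^\ell+1\le w_{ij}^\ell+y_j^\ell\le w_{ij}^\ell+d_j^\ell=d_i^\ell .$$

Suppose it stops by rule c). Then $\ell_j>\ell$, so $y_j^\ell=d_j^\ell$. By (2) and integrality,
$$y_i^\ell\ge w_{ij}^\ell+d_j^\ell\ge d_i^\ell .$$
Hence $i$ is live and $y_i^\ell=d_i^\ell$. The new height is $y_i^{\ell+1}=\beta d_i^\ell+1-N\beta$, which is at most $d_i^{\ell+1}$ by Lemma 1. ∎

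**Proof of Theorem 1.** The state does not change while a token moves. The level never increases along its route, except on a last move from level $B$ into a sink. A circuit in the route would therefore have a constant level $\ell$, and all its moves would come from rule c). Its arcs would satisfy $y_i^\ell-y_j^\ell\ge w_{ij}^\ell$. Summing gives a non-positive length under $w^\ell$, which is impossible. So no node is visited twice.

Suppose a token from $s$ leaves along $p$. The last non-sink node of $p$ has level $B$, hence so do all earlier ones. Every arc of $p$ thus satisfies $y_i^B-y_j^B\ge\gamma_{ij}$. Summing and using Lemma 2 gives $L(p)\le y_s^B\le d_s$. So the policy is exact.

Sources are live and arcs into closed nodes are ignored, so no token enters a closed node. Hence $x_i^1\le2N\beta$. For $2\le\ell\le\ell_i$, a non-sink node $i$ is live, and Lemmas 1 and 2 give
$$x_i^\ell=y_i^\ell-\beta d_i^{\ell-1}+N\beta\le N\beta .$$
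Each node therefore holds at most $(B+1)N\beta$ tokens. ∎

**Proof of Lemma 3.** A symbol consists of a pointer (none, or one of at most $N-1$ arcs), two bits $b_i,\kappa_i$, and $\rho_i\in\{-1,0,1\}$. Initially there is no pointer and the other entries are zero.

*First pointers.* In each of the first $N$ rounds, a node without a pointer points to a successor that is a sink or has a pointer, if there is one. Afterwards exactly the live non-sink nodes have pointers, and the pointers lead to sinks. Let $\pi(i)$ be the node pointed to by $i$. Let $D_i$ be the length of the pointer path from $i$, with $D_i=0$ at sinks. The numbers $D_i$ are never stored.

*Improvement.* Step $e$, for $1\le e\le N$, concerns all nodes $i$ whose $e$-th arc $(i,j)$ exists and has a live head. Simultaneously, each of them switches its pointer to $j$ if
$$\delta_i=\gamma_{ij}+D_j-D_i<0 .$$
All new pointers satisfy $\gamma_{i\pi'(i)}+D_{\pi'(i)}\le D_i$. A circuit of new pointers would have non-positive length, so there is none. Induction along the new pointer paths gives
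$$D_i'\le\gamma_{i\pi'(i)}+D_{\pi'(i)}\le D_i .$$
For the tested arc we also get $D_i'\le\gamma_{ij}+D_j$. Hence, after $h$ sweeps through $e=1,\dots,N$, the value $D_i$ is at most the length of any outgoing path from $i$ with at most $h$ arcs. After $N$ sweeps, $D_i=d_i$.

*The sign of $\delta_i$.* Write $a[k]=\lfloor a/2^k\rfloor\bmod2$ and $W=\lceil\log_2(2N\bar\gamma)\rceil+1$. Since $|\delta_i|<2^{W-1}$, we have $\delta_i<0$ exactly when $\delta_i[W-1]=1$.

A step consists of blocks $k=0,\dots,W-1$, each of $N+1$ rounds. At the start of block $k$, $\kappa_i$ is the carry into position $k$ of the sum $D_i=\gamma_{i\pi(i)}+D_{\pi(i)}$, and $\rho_i$ is the corresponding carry of $\delta_i$. Both are zero for $k=0$. Take $b=0$ at sinks, and put
$$u_i=\gamma_{i\pi(i)}[k]+b_{\pi(i)}+\kappa_i,\qquad v_i=\gamma_{ij}[k]+b_j-b_i+\rho_i .$$

In each of the first $N$ rounds, every node with a pointer sets $b_i\leftarrow u_i\bmod2$. By induction on the number of arcs of its pointer path, it ends with $b_i=D_i[k]$. At the tested nodes, $v_i\in[-2,3]$ then has parity $\delta_i[k]$.

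In the last round, nodes with pointers set $\kappa_i\leftarrow\lfloor u_i/2\rfloor$, and tested nodes set $\rho_i\leftarrow\lfloor v_i/2\rfloor$. In block $W-1$ they instead reset the carries, and a tested node switches its pointer if $v_i$ is odd.

The number of rounds is $T=N+N^2W(N+1)$. ∎

**Proof of Theorem 2.** Let $s$ be the source. We show by induction that ticks take place one at a time, and that between ticks:

- (i) all non-sink nodes are idle, and a node $i$ at $(t,r)$ shows $(q_i^t,q_i^{t-1})$, with $q_i^{-1}=0$;
- (ii) $\theta_i\le\theta_j+1$ for every arc $(i,j)$ between non-sinks;
- (iii) $\theta_i\le\theta_s$ for every non-sink $i$.

These hold initially. By (ii) and (iii), the clocks of the non-sink nodes reachable from $s$ differ by at most $N-1$.

*Routes between ticks.* A move by rule c) lowers the clock and ends at an unfinished node. A move by rule e) goes from a finished node to a finished node or a sink. A route thus consists of moves e) from $s$, followed by moves c). By Lemma 3 it is well defined and repeats no node. If it reaches a sink, it has only moves e), so it is a shortest outgoing path.

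Otherwise the token begins a tick at a node $i$. Then $\theta_i\le\theta_j$ for all non-sink successors $j$, and either $i=s$ or $\theta_i<\theta_s$. So the tick preserves (ii) and (iii).

*Routes during a write.* While $i$ is busy, only the views of $i$ and its predecessors have changed. Each new token follows the previous route until it meets one of these nodes, and it stops in $i$ by rules a) and b). Hence the write is not interrupted.

*The write depends only on the view.* Let the write start at $\theta_i=N(t+1)$. Suppose first that $i$ has a non-sink successor. Every such successor $j$ is idle, with
$$N(t+1)\le\theta_j\le N(t+1)+N-1 .$$
So $t=\lfloor\theta_j/N\rfloor-1$ can be read from the view throughout the write. This identifies bucket $t\bmod2$. While $i$ is busy, that bucket holds $\phi(t+1,q_i^t)+K$ tokens, which gives $q_i^t$. Each non-sink successor is at $(t,N)$ or at some $(t+1,r)$, and in both cases it shows $q_j^t$. The view therefore determines $q_i^{t+1}$, and whether step 2 or step 3 is due.

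Suppose instead that $i$ has no non-sink successor. Then all its symbols, and hence its whole sequence of states, are determined by its own arcs. The number of tokens in $i$ gives the position in that sequence, and so the next action.

In both cases the write restores (i). On views that never occur, the action is arbitrary. Finally, no bucket exceeds $K(Q+1)(T+2)$, so the loss is $O(nNQT)=O(nN^5\log(N\bar\gamma))$. ∎

**Proof of Theorem 3.** The set of available arcs only shrinks, and $h_i$ changes only by being set to $\mu_i$. Initially $h_i=0\le\mu_i$. By induction, $h_i$ and $\mu_i$ never decrease, and
$$h_i\le\gamma_{ij}+h_j\quad\text{on every available arc.}\tag{3}$$

We maintain the following invariant. The marked arcs form a tree of shortest paths from the source $s$, and the tree contains all non-empty nodes. It has at most one empty node, and if it has one, the next token reaches that node. Initially the tree is $\{s\}$.

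Suppose $s$ is non-empty, and take any path from $s$ to an empty node. Let $(i',j')$ be its first arc with an empty head. As costs are non-negative, the path is at least as long as the tree path to $i'$ followed by $(i',j')$. By (3), its length is at least $h_s$. In particular $h_s\le d_s<\infty$.

Suppose a token applies rule c) at $i$. All earlier moves on its route gave equality in (3), so $\mu_i=h_i$ is finite and the rule selects an arc $(i,j)$. If the token marks this arc, then $j$ is empty. By the invariant, $j$ is not yet in the tree. The route followed by $(i,j)$ has length $h_s$, so it is shortest among all paths from $s$ to empty nodes, which include the sinks.

Marking changes no value $h$ and no availability, so the next token reaches $j$. If $j$ is a sink, this token and all later ones leave along a shortest outgoing path. Otherwise $j$ becomes non-empty. This proves the invariant and the claims on routes.

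Rules a) and c) stop at most $2n$ tokens. By induction on time, every finite value assigned to $h_i$ is the length of a tree path from $i$, possibly trivial, followed by one arc. This value is determined by the last arc and is at most $n\bar\gamma$. So $h_i$ changes at most $m+1$ times.

A token in an inactive row changes no value $h$ and no availability. Successive tokens therefore complete the change with the same $\mu_i$, and $O(\log(n\bar\gamma))$ of them suffice. The bounds on the loss and on the number of buckets follow. ∎

**Proof of Theorem 4.** For each of the $M$ even numbers $\lambda\in[0,k\bar\gamma]$, let $P_\lambda$ be a chain
$$v_{2k}\to\dots\to v_1\to v_0$$
with source $v_{2k}$ and sink $v_0$. Its last $k$ arcs have costs in $[0,\bar\gamma]$ that sum to $\lambda$, and the others cost zero.

Let $\omega_h(\lambda)$ be the finite word that lists, in order, the buckets in which tokens stop at $v_h$. The evolution of $v_h,\dots,v_1$ depends only on how many tokens have entered $v_h$. So the same word is produced however tokens are supplied to $v_h$, and it is complete once a token passes through to the sink.

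Fix $k\le h\le2k$ and $\lambda<\lambda'$. Build a network $H$ from the part $v_h,\dots,v_0$ of $P_\lambda$. Add a source $s$, an arc $(s,v_h)$ of cost zero, and a separate path from $s$ to $v_0$ with $k$ arcs, non-negative costs and length $\lambda+1$. Build $H'$ from $P_{\lambda'}$ with the same additions. Both have at most $3k+1\le N$ nodes. The chain is the shorter branch in $H$ and the longer one in $H'$.

*The words $\omega_h(\lambda)$ and $\omega_h(\lambda')$ differ.* Suppose that they agree. Disregard the tokens that stop in $v_{h-1},\dots,v_1$. Such a token does not change the view of $s$, so the next token also enters $v_h$.

We claim that after equally many of the remaining tokens, the states of $s$, $v_h$ and the separate path agree in $H$ and $H'$. Indeed, if they agree, a token that avoids $v_h$ acts identically in both networks. If a token enters $v_h$, then in both networks the first token from then on that is not disregarded writes the next letter of the common word, or leaves if the word is complete.

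So the first token to leave takes the same branch in $H$ and $H'$, and so do all later tokens. One of the two networks is not solved, a contradiction.

*In case 3, the final states of $v_h$ differ as well.* Suppose that they agree. Make $v_h$ a second source in $H$ and $H'$. Inject there until a token leaves, and then alternate between the sources. The chain no longer changes, and $v_h$ has the same state in both networks. Each token from $s$ then stops in both networks or takes the same branch in both. Again one network is not solved.

*Counting.* For fixed $h$, we bound the mean length of the $M$ words. If $B=1$, their lengths are distinct, so the mean is at least $(M-1)/2$.

In general, let $\tau$ be the $\lceil M/2\rceil$-th smallest length. The mean is at least $\tau/2$, and at least $M/2$ words have length at most $\tau$. For $B\ge2$ this gives $B^{\tau+1}\ge M/2$.

In case 3 the words have distinct vectors of letter counts, so
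$$M/2\le\binom{\tau+B}{B}\le\Big(\frac{e(\tau+B)}{B}\Big)^B .$$
With $a=(M/2)^{1/B}\ge e^2$, we get $\tau\ge B(a/e-1)\ge Ba/5$.

Sum these means over $h=k+1,\dots,2k$. Some $P_\lambda$ has a loss at least as large as the sum, which gives the three bounds. ∎

**Proof of Theorem 5.** We may assume $\min\{N,\bar\gamma\}\ge4$. Let $k$ be the largest even integer below $\min\{N,\bar\gamma\}$, and let $\tau$ be the loss on the network $\mathcal G_3$ of Section V. There, a token that returned from $u$ to $s$ would circulate forever. So each of the first $\tau$ tokens either stops in $s$, or moves to $u$ and stops. The next token takes the arc $(s,z)$.

Suppose $\tau\le k-2$. Consider the chain $v_1\to\dots\to v_k\to z$ with unit costs. Make each $v_h$ with odd $h$ a source, and give it an arc to $z$ of cost $\bar\gamma$, with its arcs ordered as at $s$. This network is in $\mathcal F(N,\bar\gamma)$, and the distance from $v_1$ to $z$ is $k<\bar\gamma$.

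We claim that for each $r\le\tau$ some finite injection sequence has the following effect. Every $v_h$ with $h\le k-r$ has the state that $s$ (for odd $h$) or $u$ (for even $h$) has in $\mathcal G_3$ after $r$ tokens. This holds for $r=0$. To pass from $r$ to $r+1$, we distinguish two cases.

- If token $r+1$ stops in $s$, inject one token at each odd $h\le k-r-1$. It has the same view as at $s$, and stops in the same bucket.
- If token $r+1$ stops in $u$, inject one token at each odd $h\le k-r-2$. It moves to $v_{h+1}$, has the same view there as at $u$, and stops in the same bucket.

In either case, none of these tokens changes a view used by another. This proves the claim.

For $r=\tau$, node $v_1$ has the final view of $s$, so it sends tokens directly to $z$ at cost $\bar\gamma$. No token can now stop in $v_1$ or enter $v_2$. The view of $v_1$ never changes again, whatever is injected later. So the network is not solved, a contradiction.

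Hence $\tau\ge k-1\ge\min\{N,\bar\gamma\}-3$. To finish, take $\lfloor(n-1)/2\rfloor$ copies of $\mathcal G_3$ that share only the sink. ∎

**Proof of Theorem 6.** Routes from a source in $\mathcal G_E$ correspond to feasible walks in $\mathcal G$ of the same length. In particular, the sources of $\mathcal G_E$ are live and no token exceeds $C_{max}$. A circuit of $\mathcal G_E$ projects to a closed walk, so it is positive under every $w^\ell$.

Suppose a shortest outgoing path for $w^\ell$, from any node of $\mathcal G_E$, visited two copies of one node. Delete the closed walk between these visits. This does not increase the later values of $c$, so we obtain a strictly shorter outgoing walk in $\mathcal G_E$, a contradiction. Such shortest paths therefore project to paths of $\mathcal G$ and have at most $N-1$ arcs.

This bound on the number of arcs is the only use of $n\le N$ in the proofs of Lemmas 1 and 2 and Theorem 1. Those proofs thus apply to $\mathcal G_E$. Tokens that leave follow shortest feasible outgoing paths, and each of the $n(C_{max}+1)$ nodes of $\mathcal G_E$ holds at most $(B+1)N\beta$ tokens. ∎
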